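# THE STATISTICAL PRICE OF AN UNKNOWN TRANSIENT IN BEST-ASYMPTOTE IDENTIFICATION: SIMULTANEOUS TIES, EXPECTED BUDGETS, AND UNKNOWN EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $s$th update of run $i$ returns $\mu_i+\beta_i s^{-r_i}$ plus noise, and a shared budget must be spent to find the smallest limit $\mu_i$. For a known exponent $r$, Gaussian noise, and a hard budget cap, recent work shows that unknown amplitudes multiply the required budget by $\kappa(r)=\max\{1,(1-r)/r\}^2$, provided that only two arms are nearly tied. Simultaneous ties were left open. We prove that the factor is $\kappa(r)$ for every number of nearly tied arms, over all adaptive policies, under hard or expected budgets, and for an unknown noise law with bounded moments. If each arm also has an unknown exponent in $[r,\bar r]$, the factor is exactly $\kappa(r)^2$. Both results follow from a two-sided simulation between a transient arm and a stationary Gaussian arm. For two arms sharing an unknown exponent, we find an explicit intermediate factor and show that adaptive allocation strictly beats every deterministic allocation. Finally, for two Gaussian arms, we locate the confidence level at which the factor $\kappa(r)$ ceases to hold and compute its descent to one.

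## 1 INTRODUCTION

A learning curve reveals its limit only through extrapolation. When $K$ curves compete for updates, a policy must decide which to advance while it is still learning how to extrapolate them. We study the model

$$Y_{i,s}=\mu_i+\beta_i s^{-r_i}+\varepsilon_{i,s},\qquad \beta_i\in\mathcal B=[\underline\beta,\bar\beta],\quad r_i\in\mathcal R=[r,\bar r],\tag{1}$$

where $s$ counts the pulls of arm $i$, $0<\underline\beta<\bar\beta$, and $0<r<\bar r$. The target is $\arg\min_i\mu_i$.

The errors are i.i.d. with a law from a class $\mathcal F$. This class contains $N(0,\sigma^2)$, and its members have mean zero, variance at most $\sigma^2$, and uniformly bounded fourth moments. It may consist of the Gaussian law alone.

Let $d$ be the number of unknown transient parameters per arm:

- $d=0$: an oracle reveals every $(\beta_i,r_i)$.
- $d=1$: every exponent is known to equal $r$, and the amplitudes are unknown.
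- $d=2$: all amplitudes and exponents are unknown.

Anonymous (2026) compares $d=1$ with $d=0$ and obtains the budget ratio

$$\kappa(r)=\begin{cases}(1-r)^2/r^2,&0<r<1/2,\\ 1,&r\ge1/2,\end{cases}\tag{2}$$

for two nearly tied arms. The proof bounds the information gathered by any policy by that of balanced sampling. Appendix G.4 of that paper explains why this fails for three or more nearly tied arms: balanced sampling no longer dominates the other allocations.

We avoid comparing allocations. We convert each policy for (1) into a policy for a stationary Gaussian bandit, and conversely, at the same exchange rate in both directions.

**Contributions.**

1. **A two-sided single-arm reduction.** To first order, $\kappa(r)^d$ pulls of a transient arm and one pull of a stationary arm can simulate each other sequentially (Theorem 1).
2. **The exact price for simultaneous ties.** For every $K$ and both budget conventions, the local minimax error equals that of a stationary bandit with variance $\kappa(r)^d\sigma^2$ (Theorem 2). The case $K=2$, $d\le1$, with Gaussian noise and a hard cap is the main theorem of Anonymous (2026).
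3. **An exact two-arm value for a shared unknown exponent.** For $r<1/2$ the price lies strictly between $\kappa(r)$ and $\kappa(r)^2$, and attaining it requires adaptive allocation (Theorem 3).
4. **A sharp high-confidence boundary.** For two Gaussian arms and an expected budget, the price $\kappa(r)$ persists up to an explicit threshold and then decreases continuously to one (Theorem 4).

**Notation.** We write $\Phi$ for the $N(0,1)$ distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and TV for total variation. The set $\mathcal U_K$ consists of the vectors in $\mathbb R^K$ having one coordinate smaller than all others by at least one. A policy chooses arms, stops after $\tau$ pulls, and recommends an arm, using past observations and independent randomness. It has budget $B$ of type $\mathrm{cap}$ if $\tau\le B$ always, and of type $\mathrm{exp}$ if $\mathbb E\tau\le B$ at every instance under consideration. The symbol $\bullet$ denotes either type. Brownian motions have unit variance rate.

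## 2 Related works

The closest work is Anonymous (2026). Its Theorem 2 gives the capped two-arm value, and its Theorem 3 allows further arms separated by a fixed margin. Its Theorems 8 and 15 treat simultaneous ties when allocation proportions are deterministic or converge to constants. Its Theorem 16 gives price one at a fixed gap as the error tends to zero. We take from it the local formulation and the idea of a diffuse prior on amplitude perturbations of order $T^{r-1/2}$. Table 1 lists the differences.

The inverse-power bandit model goes back to Cella et al. (2021). Takemori et al. (2024) analyze its Gram geometry, in which (2) is implicit for $r<1/2$. Mussi et al. (2024) study nonparametric rising curves. These three papers rank finite-horizon values.

Table 1: Exact results over unrestricted adaptive policies.

| | Anonymous (2026) | This paper |
|---|---|---|
| Nearly tied arms | two | any fixed number |
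| Local budget | hard cap | hard cap or expected |
| Noise | known Gaussian | unknown, bounded moments |
| Exponent | known | known, arm-specific, or shared by two arms |
| Vanishing error | fixed gap | full two-arm transition for expected budgets |

**Statistical positioning.** The class $\mathcal U_K$ is the indifference-zone class of Bechhofer (1954). Its two-arm Gaussian solution is classical (Wald, 1947; see also Adusumilli, 2022). Doerks et al. (2026) and Simchi et al. (2026) solve stationary scanning problems in which the two possible mean levels are known. Hirano & Porter (2023) and Adusumilli (2023) give Gaussian representations of batched and sequentially stopped experiments.

Several of our tools are classical. Recursive residuals are due to Brown et al. (1975). The Brownian structure of least-squares statistics in information time, including under adaptive assignment, appears in Robbins & Siegmund (1974) and Jennison & Turnbull (2001). Lemma 3 is a finite-prior form of the Hunt–Stein invariance argument (Kiefer, 1957). Constants of the same algebraic form as $\kappa$ and $\kappa^2$ arise in the regression approach to tail-index estimation (Feuerverger & Hall, 1999; Beirlant et al., 1999). The constrained distance in Theorem 4 is an inverse modulus of continuity in the sense of Donoho (1994).

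## 3 The Single-Arm Reduction

Consider one arm with $\sigma=1$ and $\mu=u/\sqrt T$, where the real parameter $T$ tends to infinity.

**Theorem 1** (Two-sided sequential simulation)**.** *Let $d\in\{0,1,2\}$.*

*(a) Fix $\chi>\kappa(r)^d$, $h>0$, and $n\in\mathbb N$. There are randomized statistics $Z_1,\dots,Z_n$, with $Z_j$ using only the first $\lfloor jh\chi T\rfloor$ observations, whose joint law is within $o(1)$ in TV of $N(u,1/h)^{\otimes n}$. The convergence is uniform over $u\in\mathbb R$, the transient, and the noise law.*

*(b) Fix $0<\chi<\kappa(r)^d$ and $L,\epsilon>0$. For large $T$ there are a prior on the admissible transients and a randomized simulator, neither depending on $u$, with the following properties. Given a Brownian motion with drift $u$, the simulator produces $Y'_1,\dots,Y'_{\lfloor LT\rfloor}$. Its first $s$ outputs use the path only up to time $s/(\chi T)+\epsilon$. For every $u$, the output is within $\epsilon$ in TV of an arm with $N(0,1)$ noise and a transient drawn from the prior. For $d=0$ the prior is a point mass.*

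*Proof.* See Appendix A.

Both conversions act on one arm and respect the order of its observations. They can therefore be combined with any allocation and stopping rule.

## 4 Stationary $K$-Arm Benchmark

A *stationary policy* fixes a step $h>0$ and a finite bound on its number of pulls. Each pull of arm $i$ costs $h$ and returns an independent $N(u_i,1/h)$ variable. Define

$$V_K^\bullet(t)=\inf\ \sup_{u\in\mathcal U_K}\mathbb P_u(\text{wrong recommendation}),\tag{3}$$

where the infimum is over stationary policies whose total cost meets budget $t$ of type $\bullet$. This function involves no parameter of (1).

**Proposition 1** (Stationary benchmark)**.** *The function $V_K^\bullet$ is continuous on $(0,\infty)$ and strictly decreasing wherever it is positive. It tends to $1-1/K$ at zero and to zero at infinity. Hence $V_K^\bullet(t)=\alpha$ has a unique solution $t_K^\bullet(\alpha)$ for $0<\alpha<1-1/K$. Moreover,*

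$$t_2^{\mathrm{cap}}(\alpha)=4z_\alpha^2,\qquad t_2^{\mathrm{exp}}(\alpha)=2(1-2\alpha)\log\frac{1-\alpha}{\alpha}.\tag{4}$$

*For $n>K$, restricting the step to $t/n$ increases $V_K^{\mathrm{cap}}(t)$ by at most $K\sqrt t/(2n)$.*

*Proof.* See Appendix B.

## 5 Adaptive $K$-Arm Identification

Fix $c,C>0$ and a budget type. For $M\le\infty$, let $\mathfrak R_{T,M}$ be the minimax error in (1) with budget $CT$. The worst case is over all admissible transients, all noise laws in $\mathcal F$, and

$$\mu=cu/\sqrt T,\qquad u\in\mathcal U_K,\quad\|u\|_\infty\le M.$$

All $K$ arms may thus lie within $O(T^{-1/2})$ of one another. We say that the problem has *value* $v$ if

$$\lim_{M\to\infty}\liminf_{T\to\infty}\mathfrak R_{T,M}=\lim_{T\to\infty}\mathfrak R_{T,\infty}=v.$$

This requires a lower bound on local neighborhoods and an upper bound uniform over all means. Let $B_d^\bullet(\Delta,\alpha)$ be the infimum of the budgets that permit worst-case error at most $\alpha$ over $\mu\in\Delta\,\mathcal U_K$.

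**Theorem 2** (Exact price under simultaneous ties)**.** *For every $K\ge2$, $r>0$, $d\in\{0,1,2\}$, and either budget type, the value is*

$$V_K^\bullet\left(\frac{c^2C}{\sigma^2\kappa(r)^d}\right).\tag{5}$$

*For each $\alpha\in(0,1-1/K)$, as $\Delta\downarrow0$,*

$$B_d^\bullet(\Delta,\alpha)\sim\frac{\kappa(r)^d\sigma^2t_K^\bullet(\alpha)}{\Delta^2},\qquad \frac{B_d^\bullet(\Delta,\alpha)}{B_0^\bullet(\Delta,\alpha)}\to\kappa(r)^d.\tag{6}$$

*Proof.* See Appendix C.

**Proof roadmap.** Near a fixed transient, the nuisance directions are $s^{-r}$ and, when $d=2$, also $s^{-r}\log s$. Projecting them out leaves information $\kappa(r)^{-d}$ per pull. For the upper bound, a short pilot locates these directions. Orthogonal increments of the projected data then serve as stationary pulls.

The lower bound must also account for the discarded nuisance coordinates, which a policy could use to steer its allocation. The simulator draws the nuisance estimate for a short initial segment from a wide uniform law. The data are then determined by this draw and by independent recursive residuals, which can be read from a Brownian path. The resulting curve is a genuine curve whose nuisance parameter has been shifted by an estimation error. A wide uniform prior barely changes under that shift.

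## 6 From Separate Exponents to a Shared Exponent

Let $K=2$, and suppose that $r_1=r_2$ is unknown in $\mathcal R$, as are the two amplitudes in $\mathcal B$. An error in the fitted exponent now moves both extrapolated limits, and the two movements can partly cancel. Define

$$\Lambda(\rho,\omega,p)=\frac{\kappa(\rho)}4\left\{\frac1{p(1-p)}+(\kappa(\rho)-1)\frac{(y-1)^2}{py^2+1-p}\right\},\qquad y=\omega\left(\frac{1-p}p\right)^{\rho}.\tag{7}$$

Here $\rho$ represents the exponent, $\omega$ the ratio $\beta_1/\beta_2$, and $p$ the share of pulls given to arm 1. With $\bar\omega=\bar\beta/\underline\beta$, put

$$\lambda_{\mathrm{ad}}=\min_{0<p<1}\Lambda(r,\bar\omega,p),\qquad \lambda_{\mathrm{det}}=\Lambda(r,\bar\omega,\tfrac12)=\kappa(r)\left\{1+\frac{(\kappa(r)-1)(\bar\omega-1)^2}{2(\bar\omega^2+1)}\right\}.$$

**Theorem 3** (Exact two-arm value for a shared exponent)**.** *Let $r<1/2$. For either budget type, the value is $V_2^\bullet(c^2C/[\sigma^2\lambda_{\mathrm{ad}}])$. If both sample sizes must be deterministic, it is $\Phi(-c\sqrt C/[2\sigma\sqrt{\lambda_{\mathrm{det}}}])$. Furthermore,*

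$$\kappa(r)<\lambda_{\mathrm{ad}}<\lambda_{\mathrm{det}}<\kappa(r)^2.\tag{8}$$

*Proof.* See Appendix D.

For $r=1/4$ and $\bar\omega=2$, the four numbers in (8) are $9$, about $13.9$, $16.2$, and $81$. Balanced sampling is optimal when the exponent is known, but not here. Our policy gives more pulls to the arm with the larger amplitude, which brings the two remaining transients closer together. For $r\ge1/2$, the cases $d=1,2$ of Theorem 2 force price one.

## 7 From Fixed Error to High Confidence

At very small error probabilities, the boundedness of $\mathcal B$ becomes informative. For $r<1/2$, put

$$\psi(y)=\frac1{\kappa(r)}+\left(1-\frac1{\kappa(r)}\right)(1-y)_+^2,\qquad 0\le y\le\infty.$$

For $w\in[0,\infty]$, the map $p\mapsto p\,\psi(wp^{-r})$ increases continuously and strictly from zero to infinity. Let $\pi(w)$ be the point at which it equals one.

**Theorem 4** (Exact high-confidence transition)**.** *Let $K=2$, $r<1/2$, and $\mathcal F=\{N(0,\sigma^2)\}$. Put $n_0=\sigma^2\Delta^{-2}\log(1/\alpha)$. Suppose that $\alpha\to0$, that $\Delta$ stays bounded above, and that*

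$$\frac{1-r}{1-2r}\cdot\frac{\bar\beta-\underline\beta}{\Delta n_0^r}\to w\in[0,\infty].$$

*Then $B_1^{\mathrm{exp}}(\Delta,\alpha)\sim2\pi(w)n_0$ and $B_0^{\mathrm{exp}}(\Delta,\alpha)\sim2n_0$.*

*Proof.* See Appendix E.

The price $\pi(w)$ equals $\kappa(r)$ exactly when $w\ge\kappa(r)^r$, and it decreases continuously to $\pi(0)=1$. The transition therefore occurs when $\log(1/\alpha)$ is of order $\Delta^{2-1/r}$.

## 8 Limitations and Conclusion

At a fixed error level, an unknown amplitude and an unknown arm-specific exponent each multiply the first-order budget by $\kappa(r)$. This holds for any fixed number of nearly tied arms and either budget convention.

The ratio is explicit for every $K$, but we do not obtain a closed form for the stationary function $V_K^\bullet$ when $K\ge3$. With a shared unknown exponent and $K\ge3$, Theorem 2 only places the price between $\kappa(r)$ and $\kappa(r)^2$. Theorem 4 does not cover hard caps. The theorems are asymptotic, and convergence may be slow near $r=1/2$.

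## A Proof of the Single-Arm Reduction

In this appendix $\sigma=1$.

### A.1 Residual information

Let $\mathcal N_\rho$ be the span of the functions $x^{-\rho}(\log x)^k$, $0\le k<d$, and put

$$F(\rho,a,b)=\min_{g\in\mathcal N_\rho}\int_a^b(1-g(x))^2\,dx.$$

**Lemma 1** (Information per pull)**.** *We have $F(\rho,0,b)=b/\kappa(\rho)^d$. As $a\downarrow0$, $F(\rho,a,b)\uparrow F(\rho,0,b)$, uniformly for $(\rho,b)$ in compact subsets of $(0,\infty)^2$.*

*Proof.* The space $\mathcal N_\rho$ is invariant under dilations, so the first claim reduces to $b=1$. If $\rho\ge1/2$, its only square-integrable element is zero.

If $\rho<1/2$, put $\nu=1-2\rho$ and $\kappa=\kappa(\rho)$. The functions

$$g_0=\sqrt\nu\,x^{-\rho},\qquad g_1=\sqrt\nu\,x^{-\rho}(1+\nu\log x)$$

are orthonormal in $L^2(0,1)$, and

$$\langle1,g_0\rangle^2=\frac{\nu}{(1-\rho)^2}=1-\frac1\kappa,\qquad \langle1,g_1\rangle^2=\frac{\nu\rho^2}{(1-\rho)^4}=\frac1\kappa-\frac1{\kappa^2}.\tag{9}$$

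Subtracting the first $d$ of these numbers from one gives $\kappa^{-d}$.

As $a\downarrow0$, the minimizers stay bounded in the finite-dimensional space $\mathcal N_\rho$, because their objective values are at most $b$. Fatou's lemma along a convergent subsequence gives pointwise convergence. The convergence is monotone and all the functions are continuous in $(\rho,b)$, so Dini's theorem makes it locally uniform. □

### A.2 Two conversions in a linear model

Fix a finite index set, a vector $z$ on it, and a nuisance subspace $\mathcal N$. For a set $S$ of indices, let $E_S$ be the space of vectors supported on $S$ and orthogonal to $\mathcal N$. Let $P_S$ be the orthogonal projection onto $E_S$. These spaces increase with $S$, and

$$\|P_Sf\|^2=\min_{g\in\mathcal N}\sum_{s\in S}(f_s-g_s)^2.$$

Write $D(S)=\|P_Sz\|^2$.

**Lemma 2** (Extraction)**.** *Fix $n$ and $0<h<h'$. Consider a sequence of models $Y=\theta z+f+\varepsilon$ with noise from $\mathcal F$ of variance $v$, together with subspaces $\mathcal N$, sets $\emptyset=S_0\subset\dots\subset S_n$, and numbers $\hat v\in[0,1]$. Suppose that*

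$$D(S_j)-D(S_{j-1})\ge h',\quad \max_j\|P_{S_j}z\|_\infty\to0,\quad\|P_{S_n}f\|\to0,\quad\hat v-v\to0.$$

*With independent standard normal variables $\zeta_j$, define*

$$w_j=\frac{(P_{S_j}-P_{S_{j-1}})z}{D(S_j)-D(S_{j-1})},\qquad Z_j=\langle w_j,Y\rangle+\left(h^{-1}-\hat v\|w_j\|^2\right)^{1/2}\zeta_j.$$

*Then $(Z_j-\theta)_{j\le n}$ converges in TV to $N(0,I_n/h)$.*

*Proof.* The $w_j$ are orthogonal, belong to $E_{S_n}$, and satisfy $\langle w_j,z\rangle=1$ and $\|w_j\|^2\le1/h'$. Thus $\langle w_j,f\rangle\to0$ and $\sum_sw_{j,s}^4\to0$.

Split the added noise into independent parts with variances $1/h'-\hat v\|w_j\|^2$ and $1/h-1/h'$. Without the second part, $(Z_j-\theta)_j$ converges weakly to $N(0,I_n/h')$. This follows from Lyapunov's theorem along subsequences on which each $v\|w_j\|^2$ converges. Adding the second part convolves with a fixed Gaussian density, so the densities converge pointwise. Scheffé's lemma completes the proof. □

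**Lemma 3** (Simulation)**.** *Let $Y=\theta z+X\xi+\varepsilon$, with $\xi\in\mathbb R^k$, standard Gaussian noise, and $\mathcal N$ the column space of $X$. Suppose that $(z,X)$ has full column rank on a set $S_*$. Let $\hat\xi(y)$ be the $\xi$-component of the least-squares fit of $(\theta,\xi)$ to $y$ on $S_*$. For each $A>0$ there is a random vector $Y'$ such that:*

*(i) Its law is within $\mathbb E\|\hat\xi(\varepsilon)\|_1/(2A)$ in TV of the law of $Y$ with $\xi$ uniform on $[-A,A]^k$.*

*(ii) Adaptive queries to its entries can be answered with the correct joint law, without knowing $\theta$, from a Brownian motion $W$ with drift $\theta$. Answering the entries in $S$ uses $W$ only up to time $D(S\cup S_*)$.*

*Proof.* Let $U$ be uniform on the cube and independent of $\varepsilon$, and set

$$Y'=\theta z+X\big(U-\hat\xi(\varepsilon)\big)+\varepsilon.$$

Translating the uniform law by a vector $e$ changes it by at most $\|e\|_1/(2A)$ in TV. Conditioning on $\varepsilon$ gives (i).

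By linearity, $\hat\xi(Y')=U$. For $S\supseteq S_*$, the vector $Y'-P_SY'$ agrees on $S$ with an element of $\mathcal N$. Applying $\hat\xi$ identifies that element:

$$Y'=P_SY'+X\big(U-\hat\xi(P_SY')\big)\quad\text{on }S.\tag{10}$$

It therefore suffices to draw $U$ and to generate $P_SY'=\theta P_Sz+P_S\varepsilon$, which is independent of $U$.

For $S=S_*$, the coordinate of this vector along $P_{S_*}z$ is generated as $W(D(S_*))/\sqrt{D(S_*)}$. Its remaining orthonormal coordinates in $E_{S_*}$ are independent standard normals.

Suppose that a query enlarges $S$ to $S'$ by one index. Since $\dim E_S=|S|-k$, the orthogonal complement of $E_S$ in $E_{S'}$ is spanned by a unit vector $w$. Choose its sign so that $\delta=\langle w,z\rangle\ge0$. Then $\delta^2=D(S')-D(S)$. The new coordinate $\langle w,Y'\rangle$ is $N(\theta\delta,1)$ and independent of $(U,P_SY')$. Generate it as

$$\frac{W(D(S'))-W(D(S))}{\delta},$$

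or as a fresh standard normal if $\delta=0$. Answer the query using (10).

This gives the correct joint law for every fixed order of queries. The event that an adaptive rule follows a given order is determined by earlier answers and its independent randomness. Summing over orders proves (ii). □

### A.3 A pilot that is uniform across the boundary

Consider an arm with amplitude $\beta\in\mathcal B$, exponent $\rho\in\mathcal R$, and noise variance $v$. Fix $a\in(0,1)$ and $n\in\mathbb N$, and let $q\to\infty$. Put $m=\lfloor aq/8\rfloor$ and $\ell=\log\log q$.

For $k=0,1,2$, let $\bar Y_k$ be the average over $2^km<s\le2^{k+1}m$. Define

$$G_k=\sqrt m\,(\bar Y_k-\bar Y_{k+1})\quad(k=0,1),\qquad \hat v=\min\Big\{1,\frac1{2m}\sum_{j\le m}(Y_{2j}-Y_{2j-1})^2\Big\},$$

$$\Gamma=\beta m^{1/2-\rho}(1-2^{-\rho})\int_1^2x^{-\rho}dx\asymp q^{1/2-\rho}.$$

The statistics use only indices $s\le aq$, and $\mu$ cancels from them.

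Call the pilot *strong* if $G_0\ge\ell^4$ and $G_1>0$. In that case let $\hat\rho$ be the projection of $\log_2(G_0/G_1)$ onto $\mathcal R$. Otherwise put $\hat\rho=1/2$. Call the pilot *good* if $|G_k-2^{-k\rho}\Gamma|\le\ell$ for $k=0,1$ and $|\hat v-v|\le1/\ell$.

**Lemma 4** (Pilot accuracy)**.** *The following hold uniformly over all parameters. The pilot is good with probability tending to one. A good, strong pilot has $\Gamma\ge\ell^4/2$ and $|\hat\rho-\rho|=O(\ell/\Gamma)$. For $d=2$ and every good pilot,*

$$\min_{g\in\mathcal N_{\hat\rho}}\sum_{aq<s\le nq}\big(\beta s^{-\rho}-g(s/q)\big)^2=o(1).\tag{11}$$

*Proof.* Riemann sums give $\mathbb EG_k=2^{-k\rho}\Gamma+O(m^{-1/2})$, and $\operatorname{Var}G_k\le2$. Successive differences of the transient have a bounded sum of squares, so the fourth-moment bound gives $\mathbb E(\hat v-v)^2=O(1/m)$. Chebyshev's inequality proves the first claim.

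For a good, strong pilot, $\Gamma\ge\ell^4-\ell$ and $G_0/G_1=2^\rho\{1+O(\ell/\Gamma)\}$. This proves the second claim.

On $[a,n]$,

$$x^{-\rho}=x^{-\hat\rho}\{1-(\rho-\hat\rho)\log x\}+O(|\rho-\hat\rho|^2).\tag{12}$$

Hence the left side of (11) is $O(\Gamma^2|\rho-\hat\rho|^4)$. For a strong pilot this is $O(\ell^4/\Gamma^2)=o(1)$.

A good pilot that is not strong has $\Gamma\le2\ell^4$ for large $q$. If $\Gamma\le1/\ell$, the bound is again $o(1)$. Otherwise $|\log\Gamma|=O(\log\ell)$, which forces $|\rho-1/2|=O(\log\ell/\log q)$. The bound is then $O(\ell^8(\log\ell/\log q)^4)=o(1)$. □

### A.4 Proof of Theorem 1

*Part (a).* Put $q=h\chi T$ and fix $h'\in(h,h\chi/\kappa(r)^d)$. Run the pilot with a constant $a$ chosen below. If $d\le1$, replace $\hat\rho$ by $r$. If $d=0$, also subtract the transient from the later observations. In all cases $\hat\rho$ lies in the compact set $\mathcal R\cup\{1/2\}$, and $\kappa(\hat\rho)\le\kappa(r)$.

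Take $z_s=T^{-1/2}$, $\theta=u$, and $S_j=\{s:aq<s\le jq\}$. Let $\mathcal N$ consist of the vectors $(g(s/q))_s$ with $g\in\mathcal N_{\hat\rho}$. For fixed $a$, uniformly in $\hat\rho$,

$$D(S_j)=h\chi F(\hat\rho,a,j)+o(1),\qquad 1\le j\le n.$$

By Lemma 1, we can fix $a$ so small that every increment $D(S_j)-D(S_{j-1})$ exceeds $h'$ for large $T$.

The Gram matrices on $[a,j]$ are uniformly positive definite, so $\|P_{S_j}z\|_\infty=O(T^{-1/2})$. For the transient $f$, the norm $\|P_{S_n}f\|$ is zero when $d\le1$. When $d=2$ it is $o(1)$ on good pilots, by (11).

The observations in $S_n$ are independent of the pilot. Lemma 2 thus applies conditionally, along every sequence of parameters and good pilots. Bad pilots have vanishing probability, which proves the uniform statement.

*Part (b).* Let $W$ be the Brownian motion. If $\kappa(r)^d=1$, fix an admissible transient $f$ and output $f(s)+\sqrt T\{W(s/T)-W((s-1)/T)\}$.

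Otherwise $d\ge1$ and $r<1/2$. Take $\rho=r$ if $d=1$. If $d=2$, take $\rho\in(r,\min\{\bar r,1/2\})$ with $\kappa(\rho)^2>\chi$. Fix an interior amplitude $\beta$, put $\eta=T^{\rho-1/2}$, and define

$$f_\xi(s)=\beta s^{-\rho}\exp\{\eta[\xi_0+\xi_1\log(s/T)]\},\qquad\xi\in[-A,A]^d,\tag{13}$$

with $\xi_1=0$ when $d=1$. This is a power law with exponent $\rho-\eta\xi_1$ and amplitude $\beta\{1+O(\eta\log T)\}$. For fixed $A$ it is admissible once $T$ is large.

Its linearization is $\beta s^{-\rho}+(X\xi)_s$, where

$$(X\xi)_s=\beta T^{-1/2}(s/T)^{-\rho}[\xi_0+\xi_1\log(s/T)].$$

The remainder is $O(s^{-\rho}\eta^2\log^2T)$. Its sum of squares over $s\le LT$ is

$$O(T^{1-2\rho}\eta^4\log^4T)=O(\eta^2\log^4T)\to0.\tag{14}$$

Linearizing therefore changes the Gaussian law of the whole arm by $o(1)$ in TV.

We may assume $\epsilon<L$. Subtract the known term $\beta s^{-\rho}$ and apply Lemma 3 with $\theta=u$, $z_s=T^{-1/2}$, and $S_*=\{s\le\epsilon T/2\}$.

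Products of two of the functions $1$, $x^{-\rho}$, $x^{-\rho}\log x$ are integrable and monotone near zero. Hence the Gram matrices of $(z,X)$ over $s\le xT$ converge uniformly for $x\in[\epsilon/2,L]$, with positive definite limits. It follows that $\mathbb E\|\hat\xi(\varepsilon)\|_1$ is bounded for large $T$, independently of $A$. Choose $A$ so that the error in Lemma 3(i) is at most $\epsilon/2$. The required prior is the law of $f_\xi$ for uniform $\xi$.

Finally, $D(S_*)\le\epsilon/2$. For longer prefixes, Lemma 1 gives $D(\{1,\dots,s\})=s/(\kappa(\rho)^dT)+o(1)$ uniformly. Both are within the stated time bound. □

## B Proof of the Stationary Benchmark

We first record an interpolation fact. Multiplied by $h$, the partial sums of the pulls of a stationary arm are the values of a Brownian motion with drift $u_i$ at multiples of $h$. Independent Brownian bridges fill in the path without knowledge of $u_i$. Reading the path up to time $t$ therefore costs at most $t+h$.

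**Lemma 5** (Classical sign tests)**.** *For $0<\alpha<1/2$, let $s^{\mathrm{cap}}=z_\alpha^2$ and $s^{\mathrm{exp}}=\frac12(1-2\alpha)\log\frac{1-\alpha}\alpha$. Consider randomized tests, with bounded stopping times, for the sign of the drift $\theta$ of a Brownian motion. Error at most $\alpha$ at $\theta=\pm1$ requires a time budget of at least $s^\bullet$. For every $\epsilon>0$, some test using a finite grid $h,2h,\dots,nh$ has error at most $\alpha+\epsilon$ and budget at most $s^\bullet+\epsilon$ for all $|\theta|\ge1$. Under a cap, one look suffices.*

*Proof.* Under a cap, the Neyman–Pearson lemma shows that the sign of the final value is optimal.

For an expected budget, the Kullback–Leibler divergence between the stopped laws at $\theta=\pm1$ is twice the mean time. By data processing it is at least $(1-2\alpha)\log\frac{1-\alpha}\alpha$.

For attainment, stop on leaving $(-b,b)$, where $b=\frac12\log\frac{1-\alpha}\alpha$. For $\theta\ge1$, the error is $(1+e^{2b\theta})^{-1}\le\alpha$ and the mean time is $b\tanh(b\theta)/\theta\le s^{\mathrm{exp}}$. Truncating at a large time adds uniformly little error, by Markov's inequality.

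Now monitor the truncated test on a grid. Along any sequence $h\to0$, $\theta_h\to\theta\in[1,\infty]$, the stopping time and decision converge almost surely to their continuous versions. For $\theta=\infty$ these are time zero and the correct decision. Bounded convergence gives the uniform bounds. Negative drifts are symmetric. □

*Proof of Proposition 1.* Clearly $V_K^\bullet$ is nonincreasing.

*Continuity.* Let $0<\gamma<1$. Running a policy with probability $\gamma$, and otherwise guessing, gives $V_K^{\mathrm{exp}}(\gamma t)\le V_K^{\mathrm{exp}}(t)+1-\gamma$.

Under a cap, a pull of step $\gamma^2h$, multiplied by $\gamma$, has law $N(\gamma u_i,1/h)$. Feed these values to a policy with step $h$ and budget $t$. Lowering the best coordinate of $\gamma u$ by $1-\gamma$ gives a point of $\mathcal U_K$. The divergence between the two transcript laws is at most $t(1-\gamma)^2/2$. By Pinsker's inequality,

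$$V_K^{\mathrm{cap}}(\gamma^2t)\le V_K^{\mathrm{cap}}(t)+(1-\gamma)\sqrt t/2.\tag{15}$$

*Discretization.* By interpolation, $n$ pulls of step $t/n$ can simulate any policy with cap $t(1-K/n)$. Apply (15) and $1-\sqrt{1-K/n}\le K/n$.

*Strict decrease.* Fix $\delta>0$. By averaging smaller pulls, we may take the step of any policy to be below $\delta$. After it recommends $i$, choose $j\ne i$ uniformly. At extra cost at most $4\delta$, adding noise if necessary, obtain a fresh $N(u_j-u_i,2/\delta)$ variable. Switch to $j$ if this variable is below $-x$.

A wrong recommendation is corrected with probability at least $p_+=\Phi((1-x)\sqrt{\delta/2})/(K-1)$. A right one is spoiled with probability at most $p_-=\Phi(-(1+x)\sqrt{\delta/2})$. Thus

$$V_K^\bullet(t+4\delta)\le(1-p_+)V_K^\bullet(t)+p_-.$$

Since $p_-/p_+\to0$ as $x\to\infty$, the decrease is strict whenever $V_K^\bullet(t)>0$.

*Endpoints.* Uniform sampling gives the limit at infinity, and guessing gives $V_K^\bullet\le1-1/K$. At $u=0$, some arm is recommended with probability at most $1/K$. Lowering its mean to $-1$ and using Pinsker's inequality gives $V_K^{\mathrm{cap}}(t)\ge1-1/K-\sqrt t/2$. Truncation gives $V_K^{\mathrm{exp}}(t)\ge V_K^{\mathrm{cap}}(\sqrt t)-\sqrt t$.

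*Two arms.* A pair of pulls costs $2h$ and yields an $N(u_2-u_1,2/h)$ variable. Conversely, at $u=\theta(-\frac12,\frac12)$, a pull of either arm is equivalent to an $N(\theta,4/h)$ variable. In both directions the cost is four times the Brownian time, so Lemma 5 gives (4). □

## C Proof of the Adaptive $K$-Arm Value

Divide the observations by $\sigma$ and replace $T$ by $\sigma^2T/c^2$. This rescales $\mathcal B$ and replaces $C$ by $c^2C/\sigma^2$. We may therefore assume $c=\sigma=1$, here and in Appendix D.

We need a simple case of the compactness of decision rules (Wald, 1950).

**Lemma 6** (Compactness)**.** *Take a sequence of stationary policies with a common step and a common bound on the number of pulls. Along a subsequence, the law of the action sequence converges, for every $u$, to that of one stationary policy with the same step and bound.*

*Proof.* An action is a pull or a final recommendation. For each of the finitely many action strings $a=(a_1,\dots,a_k)$, let $\phi_a(y_1,\dots,y_{k-1})\in[0,1]$ be the probability of playing $a$ when supplied with the answers $y$. These functions satisfy $\phi_\emptyset=1$, and $\sum_b\phi_{(a,b)}=\phi_a$ for every nonterminal $a$.

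Pass to weak-* limits in $L^\infty$. The bounds and linear identities survive, so the ratios $\phi_{(a,b)}/\phi_a$ define a policy, with arbitrary choices where $\phi_a=0$. The probability of a string is the integral of $\phi_a$ against a Gaussian density, and hence converges. □

*Upper bound.* Fix $t<C/\kappa(r)^d$ and $\epsilon>0$. Choose a stationary policy with budget $t$, error at most $V_K^\bullet(t)+\epsilon$, step $h$, and at most $n$ pulls. Choose $\chi>\kappa(r)^d$ with $\chi t<C$.

Answer its $j$th request for arm $i$ with that arm's statistic $Z_j$ from Theorem 1(a). On every path, the number of real pulls is at most $\chi T$ times the stationary cost. The table of all $Kn$ statistics is within $o(1)$ in TV of its stationary counterpart, uniformly over instances.

The error and the bounded stationary cost thus have expectations that change by $o(1)$. Under either convention the budget is at most $CT$ for large $T$. Letting $\epsilon\downarrow0$ and $t\uparrow C/\kappa(r)^d$ gives

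$$\limsup_T\mathfrak R_{T,\infty}\le V_K^\bullet(C/\kappa(r)^d).$$

*Lower bound.* Let $e=\lim_M\liminf_T\mathfrak R_{T,M}$, which exists by monotonicity in $M$. Fix $\chi<\kappa(r)^d$ and $\epsilon\in(0,1)$. Put $L=C$ under a cap and $L=C/\epsilon$ under an expected budget.

For each integer $M$, choose $T$ large enough for Theorem 1(b) with tolerance $\epsilon^2$, together with a policy whose error on $\|u\|_\infty\le M$ is at most $e+\epsilon$. Stop it after at most $\lfloor LT\rfloor$ pulls. By Markov's inequality, this adds at most $\epsilon$ to the error.

Feed the truncated policy with $K$ independent simulators from Theorem 1(b). Build their Brownian paths by interpolation from stationary pulls of step $\epsilon$. The result is a stationary policy whose cost is at most

$$\frac{\tau}{\chi T}+2K\epsilon$$

on every path. Its number of pulls is therefore bounded independently of $M$ and $T$.

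The simulated table is within $K\epsilon^2$ in TV of a mixture of admissible instances with the same $u$. For $u\in\mathcal U_K$ with $\|u\|_\infty\le M$, the error is consequently at most $e+(K+2)\epsilon$. Under an expected budget, also $\mathbb E\tau\le CT+K\epsilon^2LT=CT(1+K\epsilon)$.

Let $M\to\infty$ and apply Lemma 6. The limiting policy satisfies these bounds on all of $\mathcal U_K$, so

$$V_K^\bullet\left(\frac{C(1+K\epsilon)}\chi+2K\epsilon\right)\le e+(K+2)\epsilon.$$

Let $\epsilon\downarrow0$ and $\chi\uparrow\kappa(r)^d$. Since $\mathfrak R_{T,M}\le\mathfrak R_{T,\infty}$, this proves (5).

*Budgets.* Take $T=\Delta^{-2}$ and $C=(1\pm\epsilon)\kappa(r)^dt_K^\bullet(\alpha)$. By Proposition 1, the two values lie strictly on opposite sides of $\alpha$. Letting $\epsilon\downarrow0$ and restoring $\sigma$ gives (6). □

## D Proof of the Shared-Exponent Value

### D.1 Information and allocation

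Consider pairs of functions on $(0,p_1]$ and $(0,p_2]$. For $\rho<1/2$, let $\mathcal M_{\rho,\omega}$ be the span of

$$(1,1),\qquad(x^{-\rho},0),\qquad(0,x^{-\rho}),\qquad(\omega x^{-\rho}\log x,\ x^{-\rho}\log x).$$

**Lemma 7** (Information about the gap)**.** *The squared $L^2$ distance from $(-\frac12,\frac12)$ to $\mathcal M_{\rho,\omega}$ is*

$$\frac{p_1+p_2}{4\Lambda(\rho,\omega,p_1/(p_1+p_2))}.\tag{16}$$

*The corresponding squared distance on the intervals $(a,p_i]$ converges to (16) as $a\downarrow0$, locally uniformly in $(\rho,\omega,p_1,p_2)$.*

*Proof.* The reciprocal of the squared distance is the least-squares variance of the difference of the two intercepts under unit white noise. Write $\kappa=\kappa(\rho)$ and project out $x^{-\rho}$ on each interval.

By Lemma 1, the residual of the constant has squared norm $p_i/\kappa$. The residual of $x^{-\rho}\log x$ is $(1-2\rho)^{-3/2}p_i^{1/2-\rho}$ times the unit vector $p_i^{-1/2}g_1(x/p_i)$. By (9), that unit vector has inner product $\gamma\sqrt{p_i}$ with the constant, where $\gamma^2=(\kappa-1)/\kappa^2$.

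Put $y_1=\omega p_1^{-\rho}$, $y_2=p_2^{-\rho}$, and $E=p_1y_1^2+p_2y_2^2$. After rescaling the last regressor, the Gram matrix of the two intercepts and the exponent direction is

$$\begin{pmatrix}p_1/\kappa&0&\gamma p_1y_1\\0&p_2/\kappa&\gamma p_2y_2\\\gamma p_1y_1&\gamma p_2y_2&E\end{pmatrix}.$$

The Schur complement of the leading block is $E(1-\kappa\gamma^2)=E/\kappa$. Block inversion gives the variance

$$\frac\kappa{p_1}+\frac\kappa{p_2}+\kappa(\kappa-1)\frac{(y_1-y_2)^2}E,$$

which is the reciprocal of (16). The last claim follows from the Fatou and Dini argument of Lemma 1. □

**Lemma 8** (Worst case and allocation rule)**.** *(i) For $\rho<1/2$ and $\omega>1$, the function $\Lambda(\rho,\omega,\cdot)$ decreases on $(0,1/2]$ and has negative derivative at $1/2$.*

*(ii) Fix $p^*\in[1/2,1)$. Let $p(\rho,\omega)$ be the projection of $\omega^{1/\rho}/(1+\omega^{1/\rho})$ onto $[1-p^*,p^*]$. For $\rho\in[r,1/2)$ and $\omega\in[1/\bar\omega,\bar\omega]$,*

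$$\Lambda(\rho,\omega,p(\rho,\omega))\le\Lambda(r,\bar\omega,p^*).$$

*Proof.* For $y>1$, the fraction $(y-1)^2/(py^2+1-p)$ has positive derivative in $y$ and negative derivative in $p$. On $(0,1/2]$, the quantity $y$ in (7) exceeds one and decreases in $p$. The term $1/[p(1-p)]$ is nonincreasing there. This proves (i).

For (ii), the symmetry $\Lambda(\rho,1/\omega,1-p)=\Lambda(\rho,\omega,p)$ lets us assume $\omega\ge1$. If the projection is inactive, then $y=1$ and $1/2\le p\le p^*$. If it is active, then $p=p^*$, and $y$ lies between one and its value at $(r,\bar\omega,p^*)$. In both cases the inequality holds term by term, since $\kappa(\rho)\le\kappa(r)$. □

By (i), every minimizer defining $\lambda_{\mathrm{ad}}$ exceeds $1/2$. This gives the first two inequalities in (8). The third follows from the formula for $\lambda_{\mathrm{det}}$.

### D.2 Upper bound

Let $p^*$ be a minimizer in the adaptive case and $1/2$ in the deterministic case. Put $\lambda=\Lambda(r,\bar\omega,p^*)>1$. Fix $\chi>\lambda$ and $\rho_0\in(r,1/2)$ with $\kappa(\rho_0)^2\le\lambda$.

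Take a grid test from Lemma 5, with step $h$ and $n$ looks, and put $q=4h\chi T$. Run the pilot of Appendix A.3 on each arm, with a small constant $a<1-p^*$. Use the first pilot's $\hat v$.

For a share $\hat p$ specified below, let $S_j$ consist of the indices in $(aq,j\hat pq]$ on arm 1 and those in $(aq,j(1-\hat p)q]$ on arm 2. Put $z=T^{-1/2}(-\frac12,\frac12)$ and $\theta=u_2-u_1$. The vector $f$ consists of the transients plus the common level $(\mu_1+\mu_2)/2$. Nuisance functions are evaluated at $x=s/q$.

*Case 1: both $\hat\rho_i\ge\rho_0$.* Take $\hat p=1/2$. Let $\mathcal N$ be spanned by the common constant and by $\mathcal N_{\hat\rho_i}$, with $d=2$, on each arm separately. On good pilots, (11) gives $\|P_{S_n}f\|\to0$. By Lemma 1, as $T\to\infty$ and then $a\downarrow0$, every increment of $D(S_j)$ tends uniformly to

$$\frac{4h\chi}{2\kappa(\hat\rho_1)^2+2\kappa(\hat\rho_2)^2}\ge\frac{h\chi}\lambda.$$

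*Case 2: $\hat\rho=\min_i\hat\rho_i<\rho_0$.* Let $\hat\omega$ be the ratio of arm 1's statistic $G_0$ to arm 2's, projected onto $[1/\bar\omega,\bar\omega]$. Set it to one if the ratio is undefined. Take $\hat p=p(\hat\rho,\hat\omega)$ and $\mathcal N=\mathcal M_{\hat\rho,\hat\omega}$. By Lemmas 7 and 8, the limiting increments are again at least $h\chi/\lambda$, uniformly.

In this case at least one pilot is strong, and $\Gamma_1/\Gamma_2=\beta_1/\beta_2$. Write $\rho$ for the true exponent. On good pilots, $\Gamma_1$ is at least a constant multiple of $\ell^4$, and

$$|\hat\rho-\rho|+|\hat\omega-\beta_1/\beta_2|=O(\ell/\Gamma_1).$$

Apply (12) on both arms, and replace $\beta_1$ by $\hat\omega\beta_2$ in the logarithmic term. The resulting pair lies in $\mathcal M_{\hat\rho,\hat\omega}$, and both errors are of second order. Hence $\|P_{S_n}f\|^2=O(\Gamma_1^2(\ell/\Gamma_1)^4)\to0$.

Fix $h'\in(h,h\chi/\lambda)$, and then fix $a$ small enough for both cases. As in Appendix A.4, uniform positive definiteness gives $\|P_{S_j}z\|_\infty=O(T^{-1/2})$. Lemma 2 produces statistics uniformly within $o(1)$ in TV of $N(\theta,1/h)^{\otimes n}$.

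Run the grid test on their partial sums, multiplied by $h$. Stopping at Brownian time $jh$ uses at most $4\chi T\cdot jh$ pulls. In the deterministic case, $n=1$ and both sample sizes equal $\lfloor q/2\rfloor$. Lemma 5 and $\chi\downarrow\lambda$ give the two upper bounds.

### D.3 Lower bound

Fix $\rho\in(r,\min\{\bar r,1/2\})$ and interior amplitudes $\beta_1>\beta_2$. Put $\omega=\beta_1/\beta_2$, $\lambda'=\min_p\Lambda(\rho,\omega,p)$, and $\eta=T^{\rho-1/2}$. For $\theta=\pm1$ and $\xi\in[-A,A]^4$, take

$$u=(\xi_0-\theta/2,\ \xi_0+\theta/2),\qquad f_i(s)=\beta_is^{-\rho}\exp\{\eta[\xi_i+\xi_3\log(s/T)]\}.$$

The two transients share an exponent. For large $T$ these instances are admissible, with $M=A+1$.

Fix a small $\epsilon>0$, and define $L$ and truncate the policy as in Appendix C. By (14), the table with $s\le LT$ is within $o(1)$ in TV of a linear model with target $z=T^{-1/2}(-\frac12,\frac12)$ and nuisance space $\mathcal M_{\rho,\omega}$, evaluated at $s/T$.

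Apply Lemma 3 with $S_*$ equal to the first $\lfloor\epsilon T\rfloor$ indices of both arms. As in Appendix A.4, we can choose $A$ so that the total TV error is at most $\epsilon^2$ for large $T$. By Lemma 7 and uniform convergence of the Gram matrices, any $\tau$ adaptive pulls use Brownian time at most

$$\frac{\tau/T+2\epsilon}{4\lambda'}+o(1).$$

A policy with error $e$ therefore yields a sign test with error at most $e+2\epsilon$ at $\theta=\pm1$. Its budget is at most $(C+C\epsilon+2\epsilon)/(4\lambda')+o(1)$. Lemma 5 and $\epsilon\downarrow0$ give

$$\lim_M\liminf_T\mathfrak R_{T,M}\ge V_2^\bullet(C/\lambda').$$

Let $\rho\downarrow r$ and $\omega\uparrow\bar\omega$. The minimizing shares stay in a compact subset of $(0,1)$, so $\lambda'\to\lambda_{\mathrm{ad}}$.

For deterministic sample sizes, label the arms so that arm 1 receives no more pulls than arm 2. Its share remains at most $1/2$ after adding $S_*$. By Lemma 8(i), we may then replace $\lambda'$ by $\Lambda(\rho,\omega,1/2)$, which tends to $\lambda_{\mathrm{det}}$. □

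## E Proof of the High-Confidence Transition

Take $\sigma=1$. Write $H=\log(1/\alpha)$, $|\mathcal B|=\bar\beta-\underline\beta$, and

$$J_n(x)=\min_{|v|\le|\mathcal B|}\sum_{s\le n}(x-vs^{-r})^2.$$

This function is even and convex, and its minimizing $v$ is nonnegative when $x\ge0$. With $a_n=\sum_{s\le n}s^{-r}$ and $b_n=\sum_{s\le n}s^{-2r}$, completing the square gives

$$J_n(x)=\Big(n-\frac{a_n^2}{b_n}\Big)x^2+\frac{a_n^2}{b_n}\Big(x-|\mathcal B|\frac{b_n}{a_n}\Big)_+^2\qquad(x\ge0).$$

We have $a_n^2/(nb_n)\to1-1/\kappa(r)$ and $b_n/a_n\sim\frac{1-r}{1-2r}n^{-r}$. Since $n_0\to\infty$, for fixed $p,\delta>0$,

$$H^{-1}J_{\lceil pn_0\rceil}(\delta\Delta)\to I(p,\delta):=p\delta^2\psi(wp^{-r}/\delta).\tag{17}$$

*Upper bound.* Fix $p\in(\pi(w),2\kappa(r))$ and pull each arm $n=\lceil pn_0\rceil$ times. Between two instances with opposite best arms, the absolute changes in the two limits sum to at least $2\Delta$. By convexity, the mean vectors are at squared distance at least $2J_n(\Delta)\sim2I(p,1)H$, and $I(p,1)>1$.

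Project the data onto the four-dimensional space containing all mean vectors. Around the projection, draw the ball whose squared radius $R^2$ is the upper $\alpha/2$ quantile of the chi-square law with four degrees of freedom. Then $R^2\sim2H$.

If the ball contains admissible mean vectors and they all have the same best arm, recommend that arm. This errs with probability at most $\alpha/2$. The rule stops whenever the projected noise has norm below $\min\{R,\sqrt{2J_n(\Delta)}-R\}$. This threshold tends to infinity, so the stopping probability tends to one uniformly.

Otherwise continue to $\lceil8\kappa(r)n_0\rceil$ pulls per arm and compare the full-prefix least-squares intercepts. The unconditional error of that comparison is at most $e^{-(2+o(1))H}$, which is eventually below $\alpha/2$. The total error is at most $\alpha$, and the expected number of pulls is $(2p+o(1))n_0$.

*Lower bound.* Take the instance $\mu_2-\mu_1=\Delta$, $\beta_1=\bar\beta$, $\beta_2=\underline\beta$, and fix $p<\pi(w)$. Cover the triangle $\{x_1,x_2\ge0:x_1+x_2\le2p\}$ by finitely many rectangles $[0,p_1]\times[0,p_2]$ with $p_i>0$ and $\bar p=(p_1+p_2)/2<\pi(w)$.

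For one such rectangle, put $m=(p_1^{-r}+p_2^{-r})/2$ and $\delta_i=p_i^{-r}/m$. Then $\delta_1+\delta_2=2$. Jensen's inequality gives $m\ge\bar p^{-r}$ and $p_1^{1-2r}+p_2^{1-2r}\le2\bar p^{1-2r}$. Since $\psi$ is nonincreasing,

$$\sum_iI(p_i,\delta_i)=\psi(wm)\frac{p_1^{1-2r}+p_2^{1-2r}}{m^2}\le2\bar p\,\psi(w\bar p^{-r})<2.\tag{18}$$

Let $v_i$ attain $J_{\lceil p_in_0\rceil}(\delta_i\Delta)$. The alternative instance

$$(\mu_1+\delta_1\Delta,\ \bar\beta-v_1),\qquad(\mu_2-\delta_2\Delta,\ \underline\beta+v_2)$$

is admissible, and its best arm is arm 2, with gap $\Delta$. By (17) and (18), the distance $Q$ between the two mean vectors on these prefixes satisfies $Q^2\le(2-\epsilon)H$ for some fixed $\epsilon>0$.

Consider any policy with worst-case error at most $\alpha$. The event that it stops with at most $p_in_0$ pulls of each arm $i$ and recommends arm 1 depends only on these prefixes and independent randomness. It has probability at most $\alpha$ under the alternative. By the Neyman–Pearson lemma, its probability under the original instance is at most $\Phi(Q-z_\alpha)$. This tends to zero because $z_\alpha^2\sim2H$.

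Summing over the rectangles gives $\mathbb P(\tau\le2pn_0)\le\alpha+o(1)$. Hence $\mathbb E\tau\ge(2p-o(1))n_0$. Letting $p\to\pi(w)$ in both bounds proves the claim for $d=1$.

For the oracle, subtract the transients and repeat both arguments with the amplitudes held fixed. Then $J_n(x)=nx^2$, which replaces $\pi(w)$ by one. □
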